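# The Price of an Unknown Reward Form in Factored Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a factored bandit learner loses by not knowing how the qualities of atomic actions combine into a reward. We compare a single algorithm, run on every monotone reward form, with the minimax regret of a learner who is told the form. For $L$ binary factors, the best possible ratio is $\tilde\Theta(L)$. The lower bound comes from an explicit form whose minimax regret is $\tilde O(L\sqrt T)$ but becomes $\tilde\Omega(L^2\sqrt T)$ when the order of its arguments is hidden. For $K$ arms per factor, we give an efficient algorithm with ratio $\tilde O(L\min\{K,\sqrt L\})$.

## 1 Introduction

We study the value of knowing the reward form in *factored bandits*, the model of Zimmert and Seldin [1]. For example, suppose that a web page is assembled from $L$ components, each available in several variants. Revenue increases with the quality of each component, by a rule that may be additive, multiplicative, or irregular. The algorithm TEA of [1] does not need to know this rule.

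Zimmert and Seldin ask whether restrictions on the reward form permit better guarantees. Their upper and lower bounds differ by a problem-dependent factor $\kappa$. They suggest that it could be removed by playing suboptimal arms for information, possibly at a computational cost.

One might expect knowledge of the form to be worth little. Whatever the rule, a better variant is better in every context, so randomized comparisons always point in the right direction. We show that the knowledge can nevertheless be worth a factor of $L$, because it tells the learner where comparisons are most informative.

Our contributions are the following:

1. We prove that, with binary factors, every algorithm exceeds the minimax regret of some monotone form by a factor $\tilde\Omega(L)$. The informed learner in this comparison knows nothing about the qualities of the arms.
2. On our hard instances, an efficient informed learner removes $\kappa$, while no uninformed learner improves on the guarantee of TEA by more than logarithmic factors.
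3. We give one algorithm that is within $\tilde O(L\min\{K,\sqrt L\})$ of the minimax regret of every monotone form. The lower bound is therefore tight up to logarithmic factors.

Section 2 defines the problem and the hard forms. Section 3 presents the two algorithms, and Section 4 gives the upper and lower bounds. Section 5 relates them to earlier work, and Section 6 discusses their limits.

## 2 Problem Setting

### 2.1 Reward forms

There are $L\ge2$ factors with $K\ge 2$ atomic arms each. A *form* is a function $F:[0,1]^L\to[-1,1]$ that is nondecreasing in every argument. An *instance* assigns a quality $q_\ell(a)\in[0,1]$ to each arm $a$ of each factor $\ell$. In round $t$, the learner plays $\mathbf A_t\in[K]^L$ and observes $r_t=\mu(\mathbf A_t)$ plus independent standard Gaussian noise, where
$$\mu(\mathbf a)=F\big(q_1(a_1),\dots,q_L(a_L)\big).$$

Let $a^*_\ell$ be an arm of highest quality in factor $\ell$. The gaps
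$$\Delta_\ell(a)=\min_{\mathbf b}\,[\mu(a_\ell^*,\mathbf b)-\mu(a,\mathbf b)]$$
are nonnegative, so the uniform identifiability assumption of [1] holds up to ties. When the gaps of all other arms are positive, $\kappa$ denotes the least constant with $\mu(\mathbf a^*)-\mu(\mathbf a)\le\kappa\sum_\ell\Delta_\ell(a_\ell)$ for all $\mathbf a$.

For an algorithm $\pi$, which may know $K,L,T$, define
$$\operatorname{Reg}_T(\pi,F)=\sup_q\ \mathbb E\sum_{t=1}^T[\mu(\mathbf a^*)-\mu(\mathbf A_t)],\qquad R_T(F)=\inf_\pi \operatorname{Reg}_T(\pi,F).$$

**Definition 1** (price of an unknown form).
$$\operatorname{Price}(K,L,T)=\inf_\pi\ \sup_{F\text{ nonconstant}}\frac{\operatorname{Reg}_T(\pi,F)}{R_T(F)}.$$

The supremum over $q$ makes a separation difficult. An instance can tie the arms of any set of factors, freezing them at a high or low quality. A useful feature of $F$ must remain reachable under all such restrictions.

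Throughout, $\tilde O$ and $\tilde\Omega$ hide powers of $\ln(KLT)$.

### 2.2 The hard forms

Let $K=2$, with arms labelled $\pm1$. Put
$$\Lambda=\ln T,\qquad \Delta=T^{-1/2},\qquad c=2\lceil\log_2L\rceil+1.$$
Whenever we discuss the hard forms, we assume that
$$T\ge L^4\quad\text{and}\quad L\ge\Lambda^{C_0}\tag{1}$$
for a sufficiently large universal constant $C_0$. In particular, $L$ and $\Lambda$ are large and $c\le\Lambda$.

Fix $S\subset[L]$ with $|S|=\lfloor L/2\rfloor$. Call an arm *good* if its quality is at least $1/2$. Let $y_\ell\in\{0,1\}$ indicate that factor $\ell$ plays a good arm, and set
$$s=\sum_\ell y_\ell,\qquad u=\sum_{\ell\in S}y_\ell-\sum_{\ell\notin S}y_\ell .$$
Let $\mathcal J$ be the set of powers of two in $[\sqrt L\Lambda^{3/4},\,L/\Lambda^2]$. Define
$$G=cs-\sum_{J\in\mathcal J}w_J(u)\,(s\bmod J),\qquad w_J(u)=\min\{1,(|u|/J-1)_+\}.$$
Thus $G$ is linear near $u=0$. Away from that strip it is a staircase, with steps as high as the order of $|u|$, up to a cap. The hard form is
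$$F_S=\varphi(G),\qquad \varphi(x)=\Delta\int_0^x e^{(t-3cL/4)_+/B}\,dt,\qquad B=\frac{cL}{4\ln L}.$$

Lemma 1 in Appendix A shows that $G$ increases in each $y_\ell$ and lies in $[0,cL]$. Since $0.72L\le B\le0.9L$, the link satisfies
$$\Delta\le\varphi'\le\Delta L\ \text{ on }[0,cL],\qquad \varphi(cL)\le\Delta L^2\le1,\qquad \varphi(cL)-\varphi(3cL/4)\ge\Delta L^2/2.\tag{2}$$
Moreover, $\varphi'$ varies by a constant factor on any interval of length $O(L)$. The forms $F_S$ differ only in the order of their arguments.

## 3 Algorithms

### 3.1 Step Search

This algorithm is told $S$. It moves away from the strip, locates a high step, and uses that step to make cheap comparisons. The comparisons let it move further and reach a higher step.

To *measure* an action to accuracy $\eta$ is to average $\lceil2\Lambda^{3/2}/\eta^2\rceil$ of its rewards.

Phase 1 is run for $U=S$ and then for $U=[L]\setminus S$, with the factors outside $U$ held fixed arbitrarily. Draw $\sigma\in\{\pm1\}^U$ uniformly. A vector $\tau\in\{\pm1\}^U$ denotes the action that plays $\tau_\ell\sigma_\ell$ in factor $\ell$.

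The *$z$-blocks* cut $U$ into consecutive groups of $z$ factors, the last possibly shorter. Block sizes are powers of two, from $z_0\in(L/(2\Lambda^4),L/\Lambda^4]$ down to $z_1\in[\Lambda^4,2\Lambda^4)$. Put
$$\rho_z=\frac{L}{4\Lambda\sqrt z},\qquad \eta_z=\frac{\Delta\rho_z}{200}.$$

**Algorithm 1: Step Search**

*Phase 1.*

1. **Start.** Measure the all-ones vector, and the same vector with each $z_0$-block flipped separately, to accuracy $\Delta\rho_{z_0}/(16\Lambda^4)$. Set $\tau=-1$ on blocks whose flip measured higher, and $\tau=1$ elsewhere.
2. For $z=z_0,z_0/2,\dots,z_1$, do the following with accuracy $\eta_z$.
   - **Search.** Take the path from $-\tau$ to $\tau$ that flips the factors in order. Measure its ends, and place $\lceil10\Lambda^3\rceil+1$ equally spaced thresholds from one measured value to the other. For each threshold $b$, bisect the path. The midpoint replaces the upper end if it measures above $b$, and the lower end otherwise. This gives adjacent points $x^-,x^+$.
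   - **Refine** (if $z>z_1$). For each $b$, measure $x^+$ with each $(z/2)$-block flipped separately. Form a candidate equal to $-x^+$ on blocks that measured above $b$, and to $x^+$ on the others. If $x^+$ is nonconstant on a block, set the candidate to $1$ there instead. Measure all candidates and replace $\tau$ by the best.
   - **Commit** (if $z=z_1$). For each $b$ and $\ell\in U$, measure both $x^-$ and $x^+$ with and without factor $\ell$ flipped. If a flip changes the measurement by more than $2\eta_z$, commit $\ell$ to the better arm.

*Phase 2.* Play the committed arms, and independent uniform arms in the other factors. After $t$ rounds of this phase, commit factor $\ell$ to the sign of $\sum_{i\le t}A_{i,\ell}r_i$ if the absolute value of this sum exceeds $2\Lambda^{3/4}\sqrt t$.

### 3.2 Weight Transfer

This algorithm works for every $K$ and is not told the form. Let $\lambda=C_1\ln(KLT)$ for a large constant $C_1$. The algorithm maintains a product distribution $p=\bigotimes_\ell p_\ell$, initially uniform.

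A *transfer* removes some arms from the support of $p_\ell$ and divides their weight proportionally among a set of *receivers*. Every remaining arm therefore has weight at least $1/K$. Two kinds of tests propose transfers, and each test receives a *score*.

**Pair test $(m,\gamma)$.** Here $m\ge1$ and $\gamma\in(1/(4L),1/2]$ are powers of two. Draw $\mathbf x,\mathbf y\sim p$ independently. For $m$ rounds, let every factor independently play $y_\ell$ with probability $\gamma$ and $x_\ell$ otherwise.

Suppose that both options of factor $\ell$ were used at least $m\gamma/2$ times, and that their average rewards differ by more than $\sqrt{16\lambda/(m\gamma)}$. Then propose transferring the loser's weight to the winner. The score is the number of proposals divided by $K$.

**Threshold test $(h,N,\varsigma)$.** Here $h\le1$ and $N\ge1$ are powers of two, and $\varsigma=\pm1$. Repeat the following $N$ times. Draw independent $\mathbf W,\mathbf W''\sim p$ and $b\sim\mathrm{Unif}[h/2,3h]$. Play each of the two actions $\lceil64\lambda/h^2\rceil$ times, and use the average rewards $\bar r$ to record
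$$X=\mathbb 1\{\varsigma(\bar r(\mathbf W)-\bar r(\mathbf W''))>b\}.$$
For arms in the support, put
$$\hat\omega_\ell(a)=\varsigma\sqrt{\frac{\#\{X=1,\ W_\ell=a\}}{Np_\ell(a)}},\qquad\delta=\sqrt{\lambda K/N}.$$
Propose removing the arms more than $4\delta$ below $\max_a\hat\omega_\ell(a)$. The receivers are the arms within $2\delta$ of the maximum. The score is the weight removed, summed over factors.

**Algorithm 2: Weight Transfer**

Set $v=1$ and repeat the following *search* until round $T$.

1. For $n=1,2,4,\dots\le L/v$, run $\lfloor n/m\rfloor$ independent copies of every test whose length $m$ is at most $n$.
2. As soon as one copy scores at least $nv$, apply its transfers and start a new search.
3. If the search ends without success, halve $v$.

## 4 Analysis

We state the main theorem first. It follows from the two upper bounds and the lower bound below.

**Theorem 1.** *There is a universal constant $C$ such that*
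$$\operatorname{Price}(2,L,T)\ge\frac{L}{\ln^CT}\qquad\text{for all }L\ge2,\ T\ge L^4,$$
$$\operatorname{Price}(K,L,T)\le L\min\{K,\sqrt L\}\,\ln^C(KLT)\qquad\text{for all }K,L,T\ge2.$$

*Proof.* The second inequality is Theorem 3. Under (1), the first follows from Theorems 2 and 4. If $L<\Lambda^{C_0}$, it follows from $\operatorname{Price}\ge1$. ∎

### 4.1 Regret upper bound for Step Search

**Theorem 2.** *Under (1), Algorithm 1 has regret $\tilde O(L\sqrt T)$ on every instance of $F_S$.*

*Proof sketch* (see Appendix B for the full proof).

**Step 1.** If many factors have a good and a bad arm, the correct signs on the $z$-blocks move $u$ by about $L/\sqrt z$. This reaches a reward step of height about $\Delta L/\sqrt z$.

**Step 2.** At that step, one sign costs $\tilde O(z/(\Delta L)^2)$ rounds. Learning all $O(L/z)$ signs at the next resolution therefore costs $\tilde O(T/L)$ rounds, whatever $z$ is.

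**Step 3.** Phase 1 leaves few factors unresolved. On those, the link has nearly constant slope, and ordinary elimination suffices.

### 4.2 Regret upper bound for Weight Transfer

**Theorem 3.** *For every form $F$, Algorithm 2 satisfies*
$$\operatorname{Reg}_T(\pi,F)\le\tilde O\big(L\min\{K,\sqrt L\}\big)\,R_T(F).$$

*Proof sketch* (see Appendix C for the full proof).

**Step 1.** Let $V$ be the variance of $\mu$ under $p$, and let $V^*$ be the part caused by randomly inserting best arms. Regret per round is $O(R_T(F)(V^*+L/T))$.

**Step 2.** Up to logarithms, some pair test scores $V/K$ per round, and some threshold test scores $\min\{V^*,K(V^*)^2/(LV)\}$ per round. One of these rates is at least $V^*/\min\{K,\sqrt L\}$.

**Step 3.** The total score available is $O(L\ln K)$.

### 4.3 Lower bound

**Theorem 4.** *Under (1), every algorithm has regret $\Omega(L^2\sqrt T/\ln^2T)$ on some instance of some $F_S$ in which every factor has one good and one bad arm.*

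*Proof.* Draw $S$ uniformly among sets of size $\lfloor L/2\rfloor$. Independently draw $\theta\in\{\pm1\}^L$ uniformly, and set $q_\ell(a)=\mathbb 1\{a=\theta_\ell\}$. Let $n=\lfloor T/(50c^2)\rfloor$, and let $\mathcal H$ be the history of the first $n$ rounds. Define
$$E_1=\{\exists t\le n:s(\mathbf A_t)>3L/4\},\qquad E_2=\{\exists t\le n:|u(\mathbf A_t)|>\sqrt L\Lambda^{3/4}\}.$$

Let $\mathbb P$ be the true joint law of $(S,\theta,\mathcal H)$. Let $\mathbb Q$ be the law obtained when the mean reward is instead $\Delta cs$. Outside $E_1\cup E_2$, the two mean rewards agree on every action played. The densities then agree too, so $\mathbb P(E_1\cup E_2)=\mathbb Q(E_1\cup E_2)$.

Under $\mathbb Q$, the set $S$ is independent of $(\theta,\mathcal H)$. Given $(\theta,\mathcal H)$, each $u(\mathbf A_t)$ has mean in $[-1,1]$. Hoeffding's inequality for sampling without replacement gives
$$\mathbb Q(E_2)\le2Te^{-\Lambda^{3/2}/2}\le\tfrac14.$$

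Flipping $\theta_\ell$ changes each mean reward under $\mathbb Q$ by $c\Delta$. Since the coordinates of $\theta$ are independent,
$$I(\theta;\mathcal H)\le\sum_\ell I(\theta_\ell;\mathcal H\mid\theta_{-\ell})\le\frac{Lnc^2\Delta^2}{2}\le\frac L{100}.$$
If $\theta$ and $\mathcal H$ were independent, $E_1$ would have probability at most $Te^{-L/8}\le e^{-L/10}$. Fano's inequality therefore gives
$$\mathbb Q(E_1)\le\frac{L/100+\ln2}{L/10}\le\tfrac14.$$

The best action has $G=cL$. Outside $E_1$, each of the first $n$ actions has regret at least $\Delta L^2/2$, by (2). The average regret is thus at least $n\Delta L^2/4=\Omega(L^2\sqrt T/\Lambda^2)$. ∎

## 5 Comparison to Prior Work

### 5.1 Factored and rank-1 bandits

The closest work is [1]. Its lower bound uses additive rewards and does not separate informed from uninformed learners. For binary factors, its upper bound is $\tilde O(\kappa\sum_\ell1/\Delta_\ell)$, where $\Delta_\ell$ is the gap of the worse arm.

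On the instances of Theorem 4, all gaps lie in $[\Delta,c\Delta]$. An action with $d\ge1$ bad arms has $|u|\le d+1$, so $G\ge cL-cd-2(d+1)$. By (2), $\kappa=\tilde O(L)$. TEA therefore guarantees $\tilde O(L^2\sqrt T)$, which Theorem 4 shows to be nearly optimal without knowledge of $S$.

Given $S$, Step Search achieves $\tilde O(\sum_\ell1/\Delta_\ell)$ in polynomial time. It does so by playing actions known to be inferior, as anticipated in [1] on the basis of [2]. On this family, the obstacle to removing $\kappa$ is ignorance of the form.

Algorithms for rank-1 bandits [3, 4] exploit one particular known form. They do not compare performance across forms.

### 5.2 Nonlinear rewards and adaptation

Rajaraman et al. [5] study ridge bandits with a known link. Their learner improves its correlation with the optimum by using the steepest slope it can currently reach, and Step Search follows the same principle. Chen, Han and Wang [6] treat adversarial combinatorial bandits with a known link. Dey et al. [7] obtain worst-case rates for contextual bandits with unknown monotone multi-index rewards. To our knowledge, no earlier work gives a lower bound on the ratio in Definition 1.

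Lower bounds for adaptation, such as [8, 9], show that exploring for a rich class damages performance on a simpler one. In our construction, all forms have the same minimax regret.

We borrow three techniques. Hiding a random bipartition behind a strip on which it has no effect comes from the submodular lower bounds of Feige, Mirrokni and Vondrák [10]. The pair test combines the local randomization of [1] with the noise operator [11]. Trying all dyadic perturbation rates is familiar from monotonicity testing [12].

## 6 Discussion

For binary factors, not knowing a monotone reward form costs a factor $\tilde\Theta(L)$. The full cost arises even when only the order of the arguments is unknown.

Our lower bound is proved only for $K=2$. We do not know whether the additional factor $\min\{K,\sqrt L\}$ is necessary. Both algorithms use the horizon, and the analysis assumes Gaussian noise. The hard forms are discontinuous in the qualities, so the price for smooth forms remains open.

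## A Auxiliary Lemmas

**Lemma 1.** *Call a change of one $y_\ell$ from $0$ to $1$ a step.*

1. *Every step increases $G$ by at least $1$. If it starts where $s+1\equiv0\pmod J$ and $|u|\ge2J$, with $J\in\mathcal J$, the increase is at least $J$.*
2. *We have $\max\{0,cs-2L/\Lambda^2\}\le G\le cs$.*
3. *Along $r$ consecutive steps with largest increment $\Gamma$, the total increase of $G$ is at most $2\Lambda(r+\Gamma)$.*

*Proof.* A step changes $w_J$ by at most $1/J$. If the residue of $s$ does not wrap around, the term $w_J(u)(s\bmod J)$ changes by an amount in $[-1,2]$. If it wraps, the term drops from $w_J(u)(J-1)$ to zero.

Since $c\ge2|\mathcal J|+1$, the increment of $G$ is at least $1$ plus the drop in any one term. This proves the first claim.

The second claim follows from $s\bmod J\le s$ and $\sum_{J\in\mathcal J}J\le2L/\Lambda^2$.

For the third, a term with $J\le r$ drops in total by at most $r$. A term with $J>r$ wraps at most once, so it drops by at most $r+\Gamma$. The total increase is at most $cr+|\mathcal J|(r+\Gamma)$. ∎

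**Lemma 2.** *Let $F$ be any form, $R=R_T(F)$, and $x\le z$ in $[0,1]^L$. Independently for each $\ell$, let $Y_\ell=z_\ell$ with probability $1/K$ and $Y_\ell=x_\ell$ otherwise. Put $\varepsilon=F(z)-\mathbb EF(Y)$ and $V=\operatorname{Var}F(Y)$. Then*
$$\varepsilon\le2^{14}R\,(V+L/T).$$
*Moreover, $\max F-\min F\le2LR$.*

*Proof.* Assume $\varepsilon>0$, which implies $V>0$. Write $D=F(z)-F(Y)\ge0$.

*Case $V\le\varepsilon^2$.* In every factor, give one uniformly random arm quality $z_\ell$ and all other arms quality $x_\ell$. Compare this prior with a null model in which every mean reward equals $\mathbb EF(Y)$. Under the null, the quality vector of each played action is distributed as $Y$.

Let $n=\min\{T,\lceil1/(64V)\rceil\}$, and consider the joint law of the instance and the first $n$ actions. Its relative entropy, from the null to the true model, is at most $(n-1)V/2\le1/128$. By Pinsker's inequality, the total variation distance is at most $1/16$.

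The Paley–Zygmund inequality gives $\mathbb P(D\ge\varepsilon/2)\ge1/8$. Hence $R\ge n\varepsilon/32$, and
$$\varepsilon\le32R(64V+1/T).\tag{3}$$

*Case $V>\varepsilon^2$.* Now $\mathbb ED^2\le2V$. Values $D>8V/\varepsilon$ contribute at most $\varepsilon/4$ to $\mathbb ED$, and values below $\varepsilon/2$ contribute at most $\varepsilon/2$. Some value of $D$ therefore lies in $[\varepsilon/2,8V/\varepsilon]$.

Raise the coordinates of the corresponding vector to $z$ one at a time. Some change increases $F$ by an amount $g\in[\varepsilon/(2L),8V/\varepsilon]$. The two endpoints of that change fall under the first case, with mean loss at least $g/2$ and variance at most $g^2/4$. By (3),
$$g/2\le512Rg^2+32R/T.$$
Thus $g\le128R/T$ or $1\le2048Rg$. These give $\varepsilon\le256LR/T$ and $\varepsilon\le2^{14}RV$, respectively.

Finally, some single-coordinate change increases $F$ by $g\ge(\max F-\min F)/L$. Under the corresponding prior, the first round alone costs at least $g/2$. ∎

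**Lemma 3.** *In a pair test, let $g_\ell$ be the difference in expected reward between options $y_\ell$ and $x_\ell$, given $\mathbf x,\mathbf y$. Summing over the allowed rates $\gamma$,*
$$\sum_\gamma\gamma\sum_\ell\mathbb Eg_\ell^2\ge\tfrac18\operatorname{Var}_p\mu.$$

*Proof.* Let $\mu=\sum_{I\subseteq[L]}\mu_I$ be the orthogonal (Efron–Stein) decomposition under $p$. Here $\mu_I$ depends only on the coordinates in $I$ and has mean zero in each of them. Averaging over $\mathbf y_{-\ell}$ gives
$$\mathbb E[g_\ell\mid\mathbf x,y_\ell]=\sum_{I\ni\ell}(1-\gamma)^{|I|-1}\big(\mu_I(y_\ell,\mathbf x_{-\ell})-\mu_I(\mathbf x)\big).$$
By Jensen's inequality and orthogonality,
$$\sum_\ell\mathbb Eg_\ell^2\ge2\sum_{I\neq\emptyset}|I|(1-\gamma)^{2(|I|-1)}\,\mathbb E\mu_I^2.$$
For each $I$, one allowed rate lies in $(1/(4|I|),1/(2|I|)]$. It satisfies $\gamma|I|\ge1/4$ and $(1-\gamma)^{|I|-1}\ge1/2$. ∎

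## B Proof of Theorem 2

All measurements have their stated accuracy, except with probability $2Te^{-\Lambda^{3/2}}$. This failure, and the concentration failures below, have total probability at most $1/T$ and contribute $O(1)$ regret. We exclude them.

Call a factor *live* if it has one good and one bad arm. Only live factors affect the reward. Commitments in Phase 1 are always correct, because they rest on a significant comparison with all other factors fixed.

We show that Phase 1 commits every live factor of $U$ whenever $U$ contains at least $L/\Lambda$ of them.

**Step 1: block sums.** Let $\alpha(\tau)$ count the good arms played in $U$. With the other factors fixed, the mean reward is $f(\alpha)$, where $f$ has increments at least $\Delta$.

Let $\theta_\ell$ be the good arm of a live factor, and $0$ for other factors. Define
$$X_D=\sum_{\ell\in D}\sigma_\ell\theta_\ell,\qquad r(\tau)=\sum_{\ell\in U}\tau_\ell\sigma_\ell\theta_\ell=\alpha(\tau)-\alpha(-\tau).$$
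Note that $\alpha(\tau)=r(\tau)/2+\text{const}$. For every block size used,
$$\sqrt L\Lambda/4\le\rho_z\le L/(4\Lambda^3).$$

A block with $k\le z$ live factors has $\mathbb E|X_D|\ge\sqrt{k/3}\ge k/\sqrt{3z}$, by the second and fourth moments. Hence $\mathbb E\sum_D|X_D|\ge4\rho_z/\sqrt3$. The inequalities of McDiarmid and Hoeffding give, for all sizes and blocks,
$$\sum_D|X_D|\ge2\rho_z,\qquad|X_D|\le2\sqrt z\Lambda^{3/4}\le\rho_z/10,\tag{4}$$
except with probability $e^{-\Omega(\Lambda^{3/2})}$.

We maintain the invariant that $\tau$ is constant on $z$-blocks and $r(\tau)\ge\rho_z$. There are at most $L/z$ blocks, so (4) also gives
$$r(\tau)\le8\Lambda^{7/4}\rho_z\le L/\Lambda.\tag{5}$$

At the start, a block receives the wrong sign only if $|X_D|\le\rho_{z_0}/(8\Lambda^4)$. There are at most $2\Lambda^4$ blocks, so these errors reduce $r(\tau)$ by at most $\rho_{z_0}/2$. The invariant therefore holds at $z_0$.

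**Step 2: finding and using a high step.** Assume the invariant at $z$, and write $\eta=\eta_z$. Choose a power of two $J\in(\rho_z/16,\rho_z/8]$. It belongs to $\mathcal J$.

The interval $[\alpha(-\tau),\alpha(\tau)]$ contains at least eight unit steps with $s+1\equiv0\pmod J$, spaced $J$ apart. Since $u=\pm\alpha+\text{const}$, at most four of them start at $|u|<2J$. By Lemma 1, the largest increment of $G$ on the interval satisfies $\Gamma\ge\rho_z/16$.

By (5) and Lemma 1, the total increase of $G$ is both $O(\Lambda^{11/4})\Gamma$ and $O(L)$. The slope $\varphi'$ thus varies by only a constant factor on this range. The largest increment $g=f(k)-f(k-1)$ on the interval consequently satisfies
$$g>12\eta,\qquad f(\alpha(\tau))-f(\alpha(-\tau))\le\Lambda^3g.$$

The thresholds are at most $g/5$ apart, so one of them, $b$, lies in $(f(k-1)+\eta,\ f(k)-\eta)$. A measurement exceeds this $b$ exactly when $\alpha\ge k$. Adjacent path points differ in $\alpha$ by at most one, so bisection ends with $\alpha(x^-)=k-1$ and $\alpha(x^+)=k$.

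Suppose $z>z_1$. The vector $x^+$ agrees with $\tau$ on a prefix and with $-\tau$ afterwards. It is therefore constant on all but at most one $(z/2)$-block. If it equals $e\in\{\pm1\}$ on block $D$, flipping $D$ changes $\alpha$ by $-eX_D$. The measurement exceeds $b$ exactly when $eX_D\le0$.

The candidate for $b$ thus collects $|X_D|$ from every block but one. By (4), it has $r\ge1.8\rho_{z/2}$. Selecting the best measured candidate loses at most $2\eta$ in reward, hence at most $4\eta/\Delta=\rho_z/50$ in $r$. The invariant holds at $z/2$.

Suppose $z=z_1$, and let $\ell$ be live. If $x^+$ plays its good arm, flipping $\ell$ lowers the reward by $g$. Otherwise $x^-$ also plays its bad arm, and flipping $\ell$ there raises the reward by $g$. Since $g>4\eta$, the factor is committed.

**Step 3: regret.** On every instance, the stage with block size $z$ makes $\tilde O(L/z)$ measurements. Each takes $\tilde O(1+zT/L^2)$ rounds. The same bounds cover the start and the commitments. Phase 1 therefore lasts $\tilde O(T/L)$ rounds, and by (2) it costs $\tilde O(L\sqrt T)$.

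At most $2L/\Lambda$ live factors remain uncommitted. Over the remaining actions, which include an optimal one, $G$ varies by $O(L)$. Let $\Delta'\in[\Delta,\Delta L]$ be the smallest slope of $\varphi$ on that range. Every remaining action has regret $O(\Delta'L)$.

For an uncommitted live factor, $A_{i,\ell}r_i$ has conditional mean of sign $\theta_\ell$ and magnitude at least $\Delta'/2$. After centering, it is conditionally sub-Gaussian with variance proxy $2$. Except with probability $2LTe^{-\Lambda^{3/2}}$, all partial sums stay within $2\Lambda^{3/4}\sqrt t$ of their accumulated conditional means.

Every live factor is then committed correctly within $64\Lambda^{3/2}/\Delta'^2+1$ rounds. Phase 2 costs $\tilde O(L/\Delta'+\Delta'L)=\tilde O(L\sqrt T)$. ∎

## C Proof of Theorem 3

Write $R=R_T(F)$, $\beta=\min\{K,\sqrt L\}$, and $\varepsilon(p)=\mu(\mathbf a^*)-\mathbb E_p\mu$. Given the history before a test, every action in that test has law $p$. The regret is therefore the expected sum of $\varepsilon(p)$ over rounds.

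**Step 1: soundness and the benchmark.** In a pair test, condition on $\mathbf x,\mathbf y$ and the choices of factor $\ell$. The rewards are independent and sub-Gaussian with variance proxy $2$. When both counts are at least $m\gamma/2$, the estimate of $g_\ell$ has error at most $\sqrt{16\lambda/(m\gamma)}$, except with probability $2e^{-\lambda}$.

If $\gamma g_\ell^2>64\lambda/m$, then $m\gamma>16\lambda$, and both counts are large enough except with probability $2e^{-\lambda}$. The test thus scores at least
$$Y=\tfrac1K\,\#\{\ell:\gamma g_\ell^2>64\lambda/m\}.\tag{6}$$

In a threshold test, put
$$\nu_\ell(a)=\mathbb E[X\mid W_\ell=a],\qquad\omega_\ell(a)=\varsigma\sqrt{\nu_\ell(a)},\qquad d_\ell(a)=\omega_\ell(a_\ell^*)-\omega_\ell(a).$$
The function $\omega_\ell$ is nondecreasing in the quality of $a$.

A binomial variable $Z$ satisfies $|\sqrt Z-\sqrt{\mathbb EZ}|\le\sqrt\lambda$ except with probability $2e^{-\lambda}$. This follows from the Chernoff bound and $x\ln(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$. Since $p_\ell(a)\ge1/K$, we get $|\hat\omega_\ell-\omega_\ell|\le\delta$. Then $a_\ell^*$ is a receiver, and the test scores at least
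$$Y=\sum_\ell p_\ell\{a:d_\ell(a)>6\delta\}.\tag{7}$$

We exclude all these concentration failures. Every transfer then moves weight to arms of strictly higher quality. Hence $a^*_\ell$ survives and $\varepsilon(p)$ never increases.

The applied pair tests have total score at most $L$, because fewer than $KL$ arms can be removed. A threshold transfer of weight $w$ multiplies $p_\ell(a^*_\ell)$ by at least $1+w\ge2^w$. The total score of all applied tests is thus at most $L(1+\log_2K)$.

Write $p_\ell=\frac1K\delta_{a^*_\ell}+(1-\frac1K)p'_\ell$, where $\delta_{a^*_\ell}$ is a point mass, and draw $\mathbf x\sim\bigotimes_\ell p'_\ell$. Given $\mathbf x$, form independent $\mathbf W,\mathbf W'$ by replacing each coordinate with $a^*_\ell$ independently with probability $1/K$. Both have law $p$. Set
$$V^*=\mathbb E\operatorname{Var}(\mu(\mathbf W)\mid\mathbf x)=\tfrac12\mathbb E(\mu(\mathbf W)-\mu(\mathbf W'))^2\le V:=\operatorname{Var}_p\mu.$$
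Applying Lemma 2 for each $\mathbf x$ and averaging gives
$$\varepsilon(p)\le2^{14}R\,(V^*+L/T).\tag{8}$$

**Step 2: some test scores quickly.** We claim that, if $V^*\ge1/T$, some test of length $m$ satisfies
$$\frac{\mathbb EY}{m}\ge\frac{V^*}{\beta\,\lambda^{O(1)}}.\tag{9}$$
We use the following elementary bound. For $0\le x\le1$ and $M\ge1$,
$$\sum_{m\le M,\ m=1,2,4,\dots}\frac{\mathbb 1\{x>1/m\}}m\ge\frac x2-\frac1M.\tag{10}$$
Take $M$ to be a sufficiently large fixed power of $KLT$. The subtracted terms below are then negligible, and the sum has $O(\lambda)$ terms.

*Pair tests.* Apply (10) to $x=\gamma g_\ell^2/(64\lambda)$. By (6), Lemma 3 and the pigeonhole principle, some pair test has
$$\mathbb EY/m\ge V/(K\lambda^{O(1)}).\tag{11}$$

*Threshold tests.* Let $Z=\mu(\mathbf W)$ and $Z'=\mu(\mathbf W')$, and let $Z''=\mu(\mathbf W'')$ for an independent $\mathbf W''\sim p$. For given $(h,\varsigma)$, define
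$$\psi(z)=\mathbb P(X=1\mid Z=z),\qquad\zeta_{h,\varsigma}=\mathbb E|\psi(Z)-\psi(Z')|.$$

Let $I\subseteq[-2,2]$ be the interval between $Z-Z''$ and $Z'-Z''$. The noise $\xi$ in the difference of averages satisfies $\mathbb P(|\xi|>h/4)\le2e^{-\lambda}$. When $|\xi|\le h/4$, the effective threshold $b-\varsigma\xi$ is uniform on an interval of length $5h/2$ containing $[h,2h]$. Hence
$$\zeta_{h,\varsigma}\ge\frac{\mathbb E\operatorname{length}(I\cap\varsigma[h,2h])}{5h}.$$

Also, $(Z-Z')^2\le4\int_I|t|\,dt$. Split this integral dyadically, down to the largest power of two that is at most $1/(2\sqrt T)$. This gives
$$2V^*\le\frac1T+40\sum_{h,\varsigma}h^2\zeta_{h,\varsigma}.$$
Fix $(h,\varsigma)$ such that $\zeta=\zeta_{h,\varsigma}$ satisfies $h^2\zeta\ge V^*/O(\lambda)$. By Chebyshev's inequality,
$$\bar\nu:=\mathbb EX\le\mathbb P(|Z-Z''|>h/4)+2e^{-\lambda}\le33V/h^2.$$

Now change $\mathbf W$ into $\mathbf W'$ one coordinate at a time. When coordinate $\ell$ changes, the other coordinates have law $p_{-\ell}$ and are independent of $(W_\ell,W'_\ell)$. The two values differ only if exactly one was replaced by $a_\ell^*$. Since $\psi$ is monotone, the effect of that replacement has the same sign at every reference. Therefore
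$$\zeta\le\frac2K\sum_\ell\mathbb E_{a\sim p_\ell}|\nu_\ell(a_\ell^*)-\nu_\ell(a)|.$$

Let $D^2=\sum_\ell\mathbb E_{a\sim p_\ell}d_\ell(a)^2$. We have
$$|\nu_\ell(a^*_\ell)-\nu_\ell(a)|\le d_\ell(a)^2+2d_\ell(a)\sqrt{\nu_\ell(a)},\qquad\mathbb E_{a\sim p_\ell}\nu_\ell(a)=\bar\nu.$$
The Cauchy–Schwarz inequality gives $K\zeta/2\le D^2+2D\sqrt{L\bar\nu}$. Consequently,
$$\frac{h^2D^2}K\ge\min\Big\{\frac{h^2\zeta}4,\ \frac{Kh^2\zeta^2}{64L\bar\nu}\Big\}\ge\frac1{O(\lambda^2)}\min\Big\{V^*,\ \frac{K(V^*)^2}{LV}\Big\}.$$

A threshold test has length $m=O(\lambda N/h^2)$. Apply (10), summing over $N$, to $x=d_\ell(a)^2/(36\lambda K)$. By (7), some $N$ gives
$$\frac Ym\ge\frac1{\lambda^{O(1)}}\min\Big\{V^*,\ \frac{K(V^*)^2}{LV}\Big\}.\tag{12}$$

The geometric mean of $V/K$ and $K(V^*)^2/(LV)$ is $V^*/\sqrt L$. Also, $V/K\ge V^*/K$. Thus (11) and (12) imply (9).

**Step 3: combining the bounds.** Suppose a search starts with $V^*\ge\max\{1/T,\ \lambda^{C_2}\beta v\}$, where $C_2$ is a large constant. Take the test from (9).

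Since $Y\in\{0\}\cup[1/K,L]$, a dyadic decomposition gives a level $k\le L$ whose probability $\chi=\mathbb P(Y\ge k)$ satisfies
$$k\chi\ge\frac{\mathbb EY}{O(\lambda)}\ge4\lambda mv.$$
Let $n$ be the least power of two that is at least $2\lambda m/\chi$. Then $nv\le k\le L$, so the search reaches this $n$ unless it succeeds earlier or time runs out. It runs at least $\lambda/\chi$ copies of the test. One of them has $Y\ge k\ge nv$, except with probability $e^{-\lambda}$.

We exclude these failures too. For large $C_1$, all excluded events have total probability at most $1/T$. By the last claim of Lemma 2, they contribute at most $2LR$ to the regret.

On the remaining event, $v$ is halved only when $V^*\le\max\{1/T,\lambda^{C_2}\beta v\}$. By (8) and the monotonicity of $\varepsilon(p)$, every round played with a given value of $v$ has
$$\varepsilon(p)\le R\,\big(\tilde O(\beta v)+O(L/T)\big).$$
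For the initial value $v=1$, this follows from $V^*\le1$.

A completed pass with budget $n$ takes at least $n$ rounds. Thus all budgets reached are at most $2T$, and $v$ takes $O(\lambda)$ values. At most $O(\lambda^2)$ tests fit within any such budget.

A successful search therefore lasts $O(\lambda^2\cdot\text{score}/v)$ rounds. An unsuccessful or interrupted search lasts $O(\lambda^2L/v)$ rounds. Since the total applied score is $O(L\lambda)$, each value of $v$ is used for $O(\lambda^3L/v)$ rounds.

Summing over the values of $v$, the regret is at most
$$\tilde O(L\beta)R+O(L)R=\tilde O\big(L\min\{K,\sqrt L\}\big)R.\qquad∎$$
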